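# Every Contextual Bandit Algorithm Can Be Made Monotone

Claude

*Autonomous unpublished manuscript*

**Abstract.** A contextual bandit algorithm can get worse as it collects more data, for instance when its reward model is misspecified. We show that this can always be prevented. We give a black-box transformation that turns any $K$-armed stochastic contextual bandit algorithm into one whose expected reward never decreases from one round to the next, in any environment. The transformation takes a target learning rate as input. If the original algorithm stays within a factor $\Lambda$ of the target for $n$ rounds, the new one has the same accuracy, up to a constant, from round $(K+\Lambda)n$ onward. Neither $\Lambda$ nor $n$ has to be known, and neither term of the slowdown can be removed. Consequently any single regret exponent of at least $1/2$ can be preserved, but in general two cannot be preserved at once. We determine the exact trade-off.

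## 1 Introduction

Contextual bandit algorithms learn to assign actions from the outcomes of their own earlier assignments. In each round the learner sees a context drawn from a fixed distribution, picks one of $K$ arms, and observes that arm's reward. Someone who deploys such an algorithm would reasonably expect later users to be served at least as well, on average, as earlier ones.

Regret bounds do not promise this. Krishnamurthy, Hadad and Athey (2021), henceforth KHA, ran FALCON+ (Simchi-Levi and Xu, 2020) with a linear model on a two-armed problem whose mean reward is a step function. Its per-round regret fell for a while and then rose. Their remedy, Safe-FALCON, watches for a shortfall in reward and then freezes an earlier policy. This bounds cumulative regret in terms of the misspecification. However, the remedy is specific to one algorithm, and it acts only after rewards have dropped.

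We ask whether the drop can be ruled out for every algorithm. Call an algorithm *monotone* if its expected reward is nondecreasing in time in every environment, including those that violate its modeling assumptions. Can an arbitrary algorithm be made monotone, and at what cost?

In classification, every learner can be made monotone at essentially no cost (Bousquet et al., 2022). There one can train a candidate in the background and adopt it only if it is better. A bandit algorithm cannot be trained in the background, because it must play the actions it wants to learn about. Its exploration and its failures therefore appear in the learning curve that we are trying to control.

Our main result is a transformation that works nevertheless. It is given a base algorithm $\mathsf A$ and a target $\rho(n)$ for average regret, such as $\sqrt{\log n/n}$. Its output is always monotone. Moreover, for every environment, every $n$ and every $\Lambda\ge1$:

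> If the average regret of $\mathsf A$ is at most $\Lambda\rho(k)$ at all horizons $k\le n$, then the new algorithm has expected regret $O(\Lambda\rho(n))$ in every round $t\ge(K+\Lambda)n$.

The base algorithm may behave arbitrarily after round $n$. So any algorithm that works until misspecification becomes noticeable can be made to adapt to unknown misspecification.

We also prove lower bounds against all monotone algorithms, whether black-box or not. The slowdown $K$ is necessary when $\Lambda=1$, and the slowdown $\Lambda$ is necessary for each fixed $K$. The second bound shows a conflict between monotonicity and adaptivity. Suppose $\mathsf A$ has regret $T^{1/2}$ on easy problems and $T^{2/3}$ on hard ones. A monotone algorithm can match either rate. If it matches the first, the best it can guarantee in general on the hard problems is $T^{5/7}$, and our transformation attains this up to logarithmic factors.

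### 1.1 Related work

Foster et al. (2020) adapt to unknown misspecification with online regression oracles and a master algorithm, and KHA do so with offline oracles. Both bound cumulative regret. Guo and Xu (2025) and Dai, Chen and Qian (2026) study the long-run instability of misspecified bandit algorithms. Liu et al. (2024) bound per-round regret by a decreasing function, which does not make the regret itself decreasing.

The closest earlier result is the transformation of Bousquet et al. (2022) for classification. It followed questions of Devroye, Györfi and Lugosi (1996) and Viering, Mey and Loog (2019), and the monotone consistent rule of Pestov (2022). We borrow two ideas from it: replacing an incumbent only after a test, and degrading the incumbent with noise whose later removal pays for mistakes.

Without contexts, rules whose expected payoff improves at each step are called absolutely expedient (Lakshmivarahan and Thathachar, 1973; Börgers, Morales and Sarin, 2004). They update linearly in the reward, and Zimmert and Marinov (2024) show that linear updates can have near-optimal regret. Our baseline update is of this kind, and Lemma 8 parallels the observation of Börgers et al. that such rules have no drift when all arms are tied. Sellke and Slivkins (2021) prove that Thompson sampling is monotone on average over its prior. These works concern particular rules, whereas we transform an arbitrary one.

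Our running account of gains and losses resembles the budget in conservative bandits (Wu et al., 2016). Trade-offs between regret exponents are familiar from model selection (Hadiji, 2019; Marinov and Zimmert, 2021). There, no algorithm attains both rates. In our lower bound the base algorithm attains both, and monotonicity is the only obstacle.

## 2 Theory

**Basic notation.** There are $K\ge2$ arms and a context space $\mathcal X$. An environment is a distribution $D$ of pairs $(x,r)\in\mathcal X\times[0,1]^K$, drawn independently in each round. A *kernel* $p$ gives a distribution $p(\cdot|x)$ over arms for each context. A *sample of $p$* is a triple $(x,a,r(a))$ with $(x,r)\sim D$ and $a\sim p(\cdot|x)$. Its mean reward $V(p)$ is affine in $p$. We write $u$ for the uniform kernel, $V^*=\sup_pV(p)$, and $\Delta(p)=V^*-V(p)$. Inequalities between kernels are entrywise.

**Monotonicity.** In each round an algorithm $\mathsf M$ chooses a kernel, using its history and its own randomness, and receives a sample of it. Let
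$$
\mathrm{reg}_{\mathsf M}(t)=V^*-\mathbb E[r_t(a_t)],\qquad R_{\mathsf M}(T)=\sum_{t=1}^T\mathrm{reg}_{\mathsf M}(t).
$$
We call $\mathsf M$ *monotone* if $\mathrm{reg}_{\mathsf M}(t+1)\le\mathrm{reg}_{\mathsf M}(t)$ for every $t$ and every $D$.

### 2.1 Base algorithm and target rate

We use the base algorithm $\mathsf A$ only by starting fresh copies, storing the kernels they propose, and feeding them samples. If $\mathsf A$ needs to know its horizon, then $R_{\mathsf A}(k)$ denotes its regret when run with horizon $k$.

A target $\rho:[1,\infty)\to(0,\infty)$ is *valid* if, for some $\theta\in(0,1/2]$,
$$
n^{\theta}\rho(n)\text{ is nonincreasing},\qquad \sqrt n\,\rho(n)\text{ is nondecreasing},\qquad n\rho(n)^2\ge\ln(8Kn). \tag{1}
$$
For example, $\sqrt{\ln(8Kn)/n}$ is valid, and so is any sufficiently large multiple of $n^{-\theta}$ with $\theta<1/2$. The target is a design choice, and we do not assume that $\mathsf A$ meets it.

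### 2.2 Algorithm

Put $C_0=100\sqrt{1+1/\theta}$, $\epsilon_m=16^{-m}$ and $\beta_m=\epsilon_m/K$. For $m\ge1$, let $n_m$ be the smallest integer with $\rho(n_m)\le\epsilon_m/C_0$.

**Tests.** A *comparison* of $p$ with $p'$ takes one sample of each, with rewards $r$ and $r'$. It outputs $Y=1$ with probability $(1+r-r')/2$ and $Y=-1$ otherwise, so $\mathbb EY=V(p)-V(p')$. Write $S_k$ for the sum of $k$ fresh comparisons.

- $\mathrm{Duel}_m(p,p')$ makes comparisons until $|S_k|\ge n_m\epsilon_m$ or $k=n_m$. It returns $k$ if $S_k\ge n_m\epsilon_m$, and $0$ otherwise.
- $\mathrm{Gate}_m(p,p',L)$ returns the product of two independent copies of
$$
W=\frac{\mathbb I\{S_L\ge0.7\,n_m\epsilon_m\}-F_0}{1-F_0},
$$
where $F_0$ is the probability that a sum of $L$ fair signs is at least $0.7\,n_m\epsilon_m$. The output can be slightly negative.

**State.** The algorithm runs in epochs $m=0,1,\dots$. The *state* of an epoch consists of a baseline kernel $s$, an incumbent kernel $\pi$, and a number $\kappa\in[0,1]$. It determines a degraded kernel and a control kernel,
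$$
\ell=(1-\kappa)\pi+\kappa s,\qquad c=(\pi+\ell)/2 .
$$
Each epoch also has two random coefficients $w$ and $z$, and a counter $\lambda$ that rises from $0$ to at most $1$.

**Blocks.** Rounds are grouped into blocks of $4K$. Each block has a *probe* kernel $q$ and a *weight* $\omega\in\{1/K,1\}$. Define
$$
\begin{aligned}
p^+&=\tfrac14\big(\omega q+(1-\omega)c\big)+\tfrac14c+\tfrac12\big((1-\lambda)\ell+\lambda\pi\big),\\
p^-&=s+(1+\lambda)z(\pi-s),\\
p&=wp^++(1-w)p^- .
\end{aligned}\tag{2}
$$
The algorithm picks a uniformly random ordered pair of distinct rounds in the block and plays $q$ and $c$ in them. In the other rounds it plays $(4Kp-q-c)/(4K-2)$ and discards the data. Lemma 3 shows that this is a kernel. Thus every round of the block has mean reward $V(p)$, and the block delivers one sample of $q$ and one of $c$. A block is *idle* if it uses $q=c$ and $\omega=1$ and its samples are ignored.

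**Stages.** A stage with *window* $N$ and *share* $\sigma$ lasts $3N$ blocks and executes a routine of at most $N$ steps. It first draws a delay $U=U_1+U_2$, with $U_1$ and $U_2$ independent and uniform on $\{1,\dots,N\}$ and $\{0,\dots,N-1\}$. Step $i$ of the routine is executed in block $U+i$. All other blocks are idle, including the first and the last. After each block, $\lambda$ increases by $\sigma/(3N)$.

---

**Algorithm 1: Monotonize$(\mathsf A,\rho)$**

Set $s=\pi=u$ and $\kappa=w=z=0$. For $m=0,1,2,\dots$:

1. Set $n=n_{m+1}$ and $\lambda=0$. Start a fresh copy of $\mathsf A$ with horizon $n$.
2. For $k=1,2,\dots$, until the copy has received $n$ samples, run Learn in a stage with window $N_k=4^k\cdot100n$ and share $2^{-k-1}$.
3. Let $\hat\pi$ be the average of the $n$ kernels proposed by the copy.
4. Run Certify in a stage with window $100n$ and share $1/2$. When the stage ends, replace $(s,\pi,\kappa,w,z)$ by $(s',\pi',\kappa',w',z')$.

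**Routine Learn** (window $N$)

Set $X=0$. Repeat the following step $N$ times, stopping early once the copy of $\mathsf A$ has $n$ samples.

- If $\kappa>0$ and $X\ge\sqrt N$, probe $\ell$ with weight $1$.
- If $\kappa>0$ and $X\le-\sqrt N$, probe $\pi$ with weight $1$.
- Otherwise, probe the current kernel of $\mathsf A$ with weight $1/K$ and give the sample to $\mathsf A$.

In each case, add $\omega(r-r')$ to $X$, where $r$ and $r'$ are the rewards of the probe and the control. We call the first two kinds of step *settlements*.

**Routine Certify** (each sample is one step, obtained as a probe of weight $1/K$)

1. Set $\pi'=\hat\pi$ if $\mathrm{Duel}_{m+1}(\hat\pi,\pi)>0$, and $\pi'=\pi$ otherwise.
2. Let $Y$ be a comparison of $\pi$ with $s$. Set $s'=s+3\beta_mY(\pi-s)$.
3. Set $L=\mathrm{Duel}_{m+1}(\pi',s')$ and $\kappa'=L/n$.
4. Set $w'=\mathrm{Gate}_{m+1}(\pi',s',L)$. Let $Y'$ be a comparison of $\pi'$ with $s'$, and set $z'=\beta_{m+1}Y'$.

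---

### 2.3 Understanding Monotonize

Two unknown quantities govern an epoch:
$$
g=V(\pi)-V(s),\qquad h=\kappa g=V(\pi)-V(\ell).
$$
We call $h$ the *reserve*. It is reward that the algorithm could collect but withholds. If the incumbent is clearly better than the baseline, then with high probability $h\approx\epsilon_m$ and $w=1$. As $\lambda$ rises, the reserve is released, which gives the learning curve a small positive slope.

This slope must hide whatever the base algorithm does. Settlements keep the cumulative effect of the probes within $O(\sqrt N)$ in expectation. They repay losses from the reserve, and they also offset gains, since a temporary gain is followed by a drop. A bound on the cumulative effect still allows large changes between consecutive blocks. The triangular delay removes these: a cumulative effect of at most $H$ changes the slope by only $O(H/N^2)$. If $\mathsf A$ misses its target by a factor $\Lambda$, settlements take about $\Lambda n$ rounds. This is the second term of the slowdown.

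The reserve may also be illusory. When the arms are nearly tied, a test can report a reserve that does not exist. The resulting loss need not shrink with $g$, while the gain available from comparing $\pi$ with $s$ is only of order $g^2$. So no small error probability is small enough. The signed gate solves this problem. Without a real reserve, its *expectation* is a tiny multiple of $g^2$, and the term $z(\pi-s)$ supplies a larger gain of the same order. For this cancellation, the probes must evolve in the same way whatever $w$ is. Hence we take only as many samples as near-uniform play could supply, which is the source of the factor $K$.

### 2.4 Main result

Throughout, $C$ denotes constants that depend only on $\theta$.

**Theorem 1 (Main result).** *Let $\mathsf A$ be any algorithm, let $\rho$ be valid, and let $\mathsf M=\mathrm{Monotonize}(\mathsf A,\rho)$.*

1. *$\mathsf M$ is monotone.*
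2. *Fix any environment, integer $n\ge1$ and $\Lambda\ge1$ such that $R_{\mathsf A}(k)\le\Lambda k\rho(k)$ for all $k\le n$. Then*
$$
\mathrm{reg}_{\mathsf M}(t)\le C\Lambda\rho(n)\qquad\text{for all }t\ge(K+\Lambda)n .
$$

The proof uses only that $V^*$ is at least the value of $u$ and of every kernel proposed by $\mathsf A$. It therefore also covers regret against a policy class that contains the constant policies, when $\mathsf A$ plays mixtures from that class.

**Corollary 1 (Unknown misspecification).** *Suppose that, for some unknown $b\ge0$, we have $R_{\mathsf A}(k)\le k\rho(k)$ whenever $\rho(k)\ge b$. Then $\mathrm{reg}_{\mathsf M}(t)\le C\,(b+\rho(t/K))$ for all $t\ge2K$.*

For example, consider an offline regression oracle whose squared error is $B+O(\ln(|\mathcal F|/\zeta)/n)$ with probability $1-\zeta$. The analysis in KHA (Section 2.3) shows that FALCON+, with their tuning, keeps its usual rate while $B$ is below the estimation error. Corollary 1 then gives a monotone algorithm with regret $O(\sqrt{KB})+\tilde O(K\sqrt{\ln|\mathcal F|/t})$ in round $t$. The bias term equals that of Safe-FALCON. The variance term is larger by $\sqrt K$, which is the cost of treating FALCON+ as a black box.

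**Corollary 2 (Consistency).** *If $R_{\mathsf A}(k)=o(k)$ in some environment, then $\mathrm{reg}_{\mathsf M}(t)\to0$ there. In particular, for $\mathcal X=\mathbb R^d$ there is a monotone algorithm whose expected reward converges to $V^*$ in every environment.*

**Corollary 3 (Unknown rates).** *Fix $K$ and $\gamma_0\in[1/2,1)$. There is a valid target for which the following holds for all $\gamma\in[\gamma_0,1)$ at once. If $R_{\mathsf A}(k)=O(k^\gamma)$, then*
$$
R_{\mathsf M}(T)=\tilde O\big(T^{\Gamma}\big),\qquad \Gamma=\frac{2\gamma-\gamma_0}{1+\gamma-\gamma_0}. \tag{3}
$$

Note that $\Gamma=\gamma$ when $\gamma=\gamma_0$, and $\Gamma>\gamma$ otherwise.

### 2.5 Lower bound

In the next theorem, $\mathsf M$ may be designed with full knowledge of $\mathsf A$.

**Theorem 2 (Lower bound).** *For each $K\ge2$ there are a context space and an algorithm $\mathsf A$ such that the following hold for every monotone $\mathsf M$, every integer $n\ge1$ and every $\epsilon\in(0,1/8]$.*

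**(a)** *In some environment, $R_{\mathsf A}(k)\le4\epsilon\min(k,n)$ for all $k$, while $\mathrm{reg}_{\mathsf M}(t)\ge\epsilon/8$ for all $t\le Kn/4$.*

**(b)** *Let $\epsilon n$ be an integer and $0<\eta\le\epsilon/16$. Suppose $R_{\mathsf M}(n)\le\eta n$ in every environment where $\mathsf A$ has zero regret. Then in some environment, $R_{\mathsf A}(k)\le4\epsilon\min(k,n)$ for all $k$, while $\mathrm{reg}_{\mathsf M}(t)\ge\epsilon/8$ for all $t\le\epsilon n/(16\eta)$.*

**(c)** *In some environment, $R_{\mathsf A}(k)\le3\epsilon$ for all $k$, while $\mathrm{reg}_{\mathsf M}(t)\ge\epsilon/4$ for all $t\le K/(32\epsilon^2)$.*

If $4\epsilon\le\Lambda\rho(n)$, the environments in (a) and (b) satisfy $R_{\mathsf A}(k)\le\Lambda k\rho(k)$ for all $k$. Part (a), with $\Lambda=1$, shows that reaching accuracy of order $\rho(n)$ takes $\Omega(Kn)$ rounds. Part (b) applies, for fixed $K$ and with $\eta=O(\rho(n))$, to any monotone algorithm that satisfies the case $\Lambda=1$ of Theorem 1. It shows that reaching accuracy of order $\Lambda\rho(n)$ takes $\Omega(\Lambda n)$ rounds. Part (c) shows that Theorem 1 cannot hold for targets below order $n^{-1/2}$.

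**Corollary 4 (The exponent (3) is optimal).** *Fix $K$ and $1/2\le\gamma_0<\gamma<1$, and take $\mathsf A$ from Theorem 2. Suppose a monotone $\mathsf M$ has regret $\tilde O(T^{\gamma_0})$ uniformly over the environments where $\mathsf A$ has zero regret. Then for infinitely many $T$ there is an environment with $R_{\mathsf A}(k)\le8k^\gamma$ for all $k$ and $R_{\mathsf M}(T)=\tilde\Omega(T^\Gamma)$.*

## 3 Discussion

The rise in regret observed by KHA can be removed from any contextual bandit algorithm, with no assumption beyond independent, identically distributed rounds and bounded rewards. The cost has two sources. A monotone learner cannot concentrate on an informative arm before it sees differences in reward. It also cannot resume costly exploration after it has stopped.

Our guarantee concerns the expected learning curve, as in supervised monotone learning, and individual runs still fluctuate. The constants are large, so the construction is not a practical proposal. The lower bounds establish the terms $K$ and $\Lambda$ separately, and we have not determined the optimal slowdown when both grow. We also do not know whether the factor $K$ can be confined to an initial period when the uniform policy is far from optimal.

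## A Outline

Section A.1 records properties of the schedule and the tests. Appendix B proves Theorem 1 and Corollaries 1–3. Appendix C proves Theorem 2 and Corollary 4.

### A.1 Preliminaries

By (1), $\rho$ is continuous and strictly decreases to zero, with $\rho(1)>1$. So $n_m=\lceil\nu_m\rceil$, where $\rho(\nu_m)=\epsilon_m/C_0$. Condition (1) also gives $256\le\nu_{m+1}/\nu_m\le16^{1/\theta}$ and $\nu_m\epsilon_m^2\ge C_0^2\ln(8K\nu_m)$. Since $\ln(Kn_{m+1})\le(1+1/\theta)\ln(8K\nu_m)$, for $m\ge1$ we have
$$
n_{m+1}\ge128\,n_m,\qquad n_m\epsilon_m^2\ge10^4\ln(Kn_{m+1}). \tag{4}
$$
Put $\alpha_m=(Kn_{m+1})^{-10}$. For independent signs with mean $\mu$, Hoeffding's maximal inequality and (4) give
$$
\Pr\Big(\max_{k\le n_m}|S_k-k\mu|\ge n_m\epsilon_m/10\Big)\le2e^{-n_m\epsilon_m^2/200}\le\alpha_m. \tag{5}
$$

**Lemma 1.** *Let $\mu=V(p)-V(p')$ and $L=\mathrm{Duel}_m(p,p')$. With probability at least $1-\alpha_m$ the duel is* accurate*, meaning that either*
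$$
L\mu/n_m\in[0.9\epsilon_m,\,1.2\epsilon_m],\qquad\text{or}\qquad L=0\text{ and }\mu\le1.1\epsilon_m .
$$
*The number $k$ of comparisons satisfies $|\mu|\,\mathbb Ek\le n_m\epsilon_m+1$.*

*Proof.* Work outside the event in (5). If $L>0$, then $n_m\epsilon_m\le S_L\le n_m\epsilon_m+1$, which gives the first alternative. If the walk stops at the lower boundary, then $\mu<0$. In the remaining case $S_{n_m}<n_m\epsilon_m$, so $\mu\le1.1\epsilon_m$. The last claim follows from Wald's identity $\mu\,\mathbb Ek=\mathbb ES_k$. ∎

**Lemma 2.** *Fix $0\le L\le n_m$. Let $g=V(p)-V(p')$, $h=Lg/n_m$, $w=\mathrm{Gate}_m(p,p',L)$ and $\psi=\mathbb Ew$. Then $w=1$ or $|w|\le2\alpha_m$, and $\psi\in[0,1]$. Moreover,*
$$
h\ge0.9\epsilon_m\ \Rightarrow\ \psi\ge1-4\alpha_m,\qquad\qquad h<\epsilon_m/2\ \Rightarrow\ \psi\le\alpha_mg^2 .
$$

*Proof.* Let $F(\mu)$ be the probability that $L$ independent signs with mean $\mu$ sum to at least $0.7n_m\epsilon_m$. By (5), $F_0=F(0)\le\alpha_m$. This gives the range of $w$, and
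$$
\psi=\Big(\frac{F(g)-F(0)}{1-F(0)}\Big)^2\in[0,1].
$$
If $h\ge0.9\epsilon_m$, then $F(g)\ge1-\alpha_m$ by (5), which gives the first implication.

If $h<\epsilon_m/2$, then $F(\mu)\le\alpha_m$ for all $\mu$ between $0$ and $g$. When $|g|\le1/2$, differentiating the likelihood shows that for these $\mu$,
$$
|F'(\mu)|=\Big|\mathbb E_\mu\Big[\mathbb I\{S_L\ge0.7n_m\epsilon_m\}\sum_{i\le L}\frac{Y_i}{1+\mu Y_i}\Big]\Big|\le2n_m\alpha_m .
$$
So $|F(g)-F(0)|\le2n_m\alpha_m|g|$. The same bound holds when $|g|>1/2$, because the left side is at most $\alpha_m$. Hence $\psi\le16n_m^2\alpha_m^2g^2\le\alpha_mg^2$. ∎

## B Proof for upper bound

Fix an environment. While discussing epoch $m$ we write $n=n_{m+1}$, and $g,h$ are as in Section 2.3.

### B.1 The algorithm is well defined

**Lemma 3.** *In every block, $p^+$, $p^-$ and $p$ are kernels and $4Kp\ge q+c$. Every window in epoch $m$ is at most $4n^2$, and every increment of $\lambda$ is at least $n^{-3}$.*

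*Proof.* The shares in an epoch sum to at most $1$, so $\lambda\in[0,1]$. In epoch $0$ we have $\pi=s$, so the baseline does not move. Hence every entry of $s$ and of $p^-$ is always within $3\sum_{j\ge1}\beta_j=1/(5K)$ of $1/K$. Both are therefore kernels, and so is $p^+$.

If $w=1$, then $p=p^+\ge(q+c)/(4K)$. Otherwise Lemma 2 gives
$$
p\ge\frac4{5K}-2\alpha_m\ge\frac1{2K}\ge\frac{q+c}{4K}.
$$

Certify uses at most $8n+4$ steps, so it fits in its window. A Learn stage with $N_k\ge n^2$ makes no settlement and finishes the run of $\mathsf A$. Thus every stage that occurs has $N_k\le4n^2$ and $2^k\le\sqrt n/5$. The increments $2^{-k-1}/(3N_k)$ and $1/(600n)$ are then at least $n^{-3}$, since $n\ge10^4$. ∎

### B.2 The conditional learning curve

Define the *record* to consist of the delays, the delivered samples, the comparison outcomes and the randomness of $\mathsf A$, **excluding everything drawn in step 4 of Certify**. The record determines all states, probes, weights and stage boundaries.

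The coefficients $w$ and $z$ affect only the discarded rounds, and they are computed from fresh samples that are not used elsewhere. Hence, given the state of an epoch, its $w$ and $z$ are independent of each other and of the entire record. Their conditional means are $\psi$, as in Lemma 2, and $\beta_mg$. In epoch $0$ we have $\psi=g=0$.

Let $\mathcal G_t$ be the record up to the start of the stage containing round $t$. The length of a stage is known when it starts, so these form a filtration. Put $v_t=\mathbb E[r_t(a_t)\mid\mathcal G_t]$. If $t$ lies in block $j$ of its stage, then (2) and the independence above give
$$
v_t=\psi\Big[V(\pi)-\frac{3-2\lambda}{4}h+\frac{d_j}{4}\Big]+(1-\psi)\Big[V(s)+(1+\lambda)\beta_mg^2\Big]. \tag{6}
$$
Here $d_j$ is the conditional mean of $\omega\,(V(q)-V(c))$ in block $j$, given the record at the start of the stage. It is zero in the first and last blocks. Both brackets are expected values of kernels, so they lie in $[0,1]$.

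### B.3 Hiding a stage

**Lemma 4.** *Suppose $h\ge\epsilon_m/2$. In a stage of epoch $m$ with window $N$ and share $\sigma$, we have $|d_{j+1}-d_j|\le2h\sigma/(3N)$ for all $j<3N$.*

*Proof.* Condition on the record at the start of the stage. Let $e_i$ be the mean of $\omega(V(q)-V(c))$ at step $i$ of the routine, counting this quantity as zero if the routine has stopped. Let $H=\max_k|\sum_{i\le k}e_i|$.

The routine's sequence of steps is independent of $U$, so $d_j=\sum_ie_i\Pr(U=j-i)$. The difference $\Pr(U=k+1)-\Pr(U=k)$ equals $N^{-2}$ for $0\le k<N$, equals $-N^{-2}$ for $N\le k<2N$, and is zero otherwise. The sum of $e_i$ over any interval is at most $2H$ in absolute value. Therefore $|d_{j+1}-d_j|\le4H/N^2$, and it suffices to show that
$$
H\le h\sigma N/6. \tag{7}
$$

*Learn stages.* Let $X_k$ be the value of $X$ after $k$ steps, held constant once the routine stops. Then $\sum_{i\le k}e_i=\mathbb EX_k$. The function $\Phi(x)=(|x|-\sqrt N)_+^2$ satisfies $\Phi(x+y)\le\Phi(x)+\Phi'(x)y+y^2$.

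Since $h>0$, we have $\kappa>0$. So whenever $\Phi'(X)\ne0$, the next step is a settlement, and its mean increment is $h/2$ toward zero. All increments lie in $[-1,1]$. Hence $\mathbb E\Phi(X_k)\le k\le N$, and $H\le2\sqrt N$. With $N=4^k\cdot100n$ and $\sigma=2^{-k-1}$, inequality (7) follows from $10h\sqrt n\ge24$, which holds by (4).

*The Certify stage.* We bound $H$ by the expected sum of $|V(q)-V(c)|\le|V(q)-V(\pi)|+h/2$ over all probes. The terms $h/2$ add up to at most $(4n+2)h$. The terms $|V(q)-V(\pi)|$ contribute as follows.

- Step 1 contributes at most $n\epsilon_{m+1}+1$, by Lemma 1.
- The comparisons $Y$ and $Y'$ contribute at most $4$.
- Since $g\ge h>0$, we have $m\ge1$ and $3\beta_m<1$, so $V(s')\le V(\pi)$. If also $V(\pi')\ge V(\pi)$, each comparison of $\pi'$ with $s'$ contributes exactly $V(\pi')-V(s')$. The gate makes at most twice as many comparisons as the duel in step 3. By Lemma 1, the two together contribute at most $3(n\epsilon_{m+1}+1)$.
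- The event $V(\pi')<V(\pi)$ has probability at most $\alpha_{m+1}$. It contributes at most $6n\alpha_{m+1}\le1$.

As $\epsilon_{m+1}\le h/8$, we get $H\le4.5nh+11\le6nh$. This implies (7), whose right side is $100nh/12$. ∎

### B.4 Monotonicity

Let $v^{(m)}$ be the value of $v_t$ in the first round of epoch $m$. Call the epoch *calibrated* if $h\in[0.9\epsilon_m,1.2\epsilon_m]$, or if $\kappa=0$ and $g\le1.1\epsilon_m$. Epoch $0$ is calibrated. Any later epoch is calibrated when the duel that produced its $\kappa$ is accurate.

**Lemma 5.** *In every epoch, $v^{(m)}\ge V(s)$. In a calibrated epoch, $v^{(m)}\ge V(\pi)-1.1\epsilon_m$.*

*Proof.* By (6),
$$
v^{(m)}=V(s)+\psi\,(1-3\kappa/4)\,g+(1-\psi)\beta_mg^2 .
$$
The first claim is clear if $g\ge0$. If $g<0$, then $h\le0$, so $\psi\le\alpha_mg^2\le(1-\psi)\beta_mg^2$ and the claim again holds.

When $\kappa=0$, the second claim follows from the first. Otherwise $\psi\ge1-4\alpha_m$, and (6) gives $v^{(m)}\ge V(\pi)-0.9\epsilon_m-4\alpha_m$. ∎

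**Lemma 6.** *Within each epoch, $v_t$ is nondecreasing along every sample path. The whole sequence $(v_t)$ is a submartingale with respect to $(\mathcal G_t)$.*

*Proof.* The value $v_t$ is constant within a block. Consider two consecutive blocks of one epoch, between which $\lambda$ increases by $\delta$.

Suppose $h\ge\epsilon_m/2$. The first bracket in (6) changes by $h\delta/2$ plus a quarter of the change in $d$. Within a stage this is nonnegative by Lemma 4. Across stages, both values of $d$ are zero. The second bracket does not decrease.

Suppose $h<\epsilon_m/2$. The first bracket changes by at most $1$. By Lemmas 2 and 3, the change in $v_t$ is at least
$$
(1-\psi)\beta_mg^2\delta-\psi\ \ge\ g^2\Big(\frac1{2Kn^4}-\alpha_m\Big)\ \ge\ 0 .
$$

Now let $t$ be the last round of epoch $m$, so that $\mathcal G_t$ is the record before the Certify stage. We must show that $\mathbb E[v^{(m+1)}\mid\mathcal G_t]\ge v_t$.

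*Case 1: $h<\epsilon_m/2$.* By (6) and Lemma 2,
$$
v_t\le V(s)+2\beta_mg^2+\psi\le V(s)+3\beta_mg^2=\mathbb E[V(s')\mid\mathcal G_t].
$$
Lemma 5 gives $v^{(m+1)}\ge V(s')$, as required.

*Case 2: $h\ge\epsilon_m/2$.* The first bracket in (6) is at most $V(\pi)-h/4$, and the second is at most $V(\pi)-g/2$. Since $g\ge h$, we get $v_t\le V(\pi)-\epsilon_m/8$.

With conditional probability at least $1-2\alpha_{m+1}$, both duels in Certify are accurate. In that event $V(\pi')\ge V(\pi)$ and the next epoch is calibrated. By Lemma 5,
$$
\mathbb E[v^{(m+1)}\mid\mathcal G_t]\ge V(\pi)-1.1\epsilon_{m+1}-2\alpha_{m+1}\ge V(\pi)-\epsilon_m/8. \qquad ∎
$$

Since $\mathbb Ev_t=\mathbb Er_t(a_t)$, this proves part 1 of Theorem 1.

### B.5 The length of an epoch

Let $T_m$ be the number of rounds in epoch $m$, and let $\Delta_m=\Delta(\pi)$ for its incumbent $\pi$. Lemma 3 gives $T_m\le CKn^2$ always.

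**Lemma 7.** *Given the record at the start of a calibrated epoch $m$,*
$$
\mathbb ET_m\le C\Big(Kn+\frac{R_{\mathsf A}(n)+n\Delta_m}{\epsilon_m}\Big).
$$

*Proof.* Let $I$ be the total number of steps in the Learn stages of the epoch. Every Learn stage except the last uses all of its steps, and the windows grow by a factor of $4$. Hence $T_m\le CK(n+I)$. If $\kappa=0$, then $I=n$ and we are done.

Otherwise $h\ge0.9\epsilon_m$. Consider a stage with window $N$, and note that $h\sqrt N\ge2$. The conditional mean increment of $X^2$ is at most

- $1-h\sqrt N\le-h\sqrt N/2$ in a settlement, and
- $1+2\sqrt N\,|V(q)-V(c)|/K$ in a step that serves $\mathsf A$ with kernel $q$.

The stage starts at $X=0$, so the expected total increment is nonnegative. Divide this inequality by $h\sqrt N/2$ and sum over stages. The expected number of settlements is at most
$$
n+\frac4{Kh}\,\mathbb E\sum_{i=1}^n|V(q_i)-V(c)|,
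$$
where $q_1,\dots,q_n$ are the kernels proposed by $\mathsf A$.

We have $|V(q_i)-V(c)|\le\Delta(q_i)+\Delta_m+h/2$. The copy of $\mathsf A$ always receives $n$ fresh samples of the kernels it proposes, so $\mathbb E\sum_i\Delta(q_i)=R_{\mathsf A}(n)$. Substituting these proves the lemma. ∎

### B.6 Proof of Theorem 1

It remains to prove part 2. From here on, $n$ is the integer in the theorem. Let $m$ be the largest index with $n_m\le n$, or $m=0$ if there is none. Then $\epsilon_m\le16C_0\rho(n)$. The case $m=0$ is immediate, so assume $m\ge1$. For $1\le j\le m$, the hypothesis gives $R_{\mathsf A}(n_j)\le\Lambda n_j\epsilon_j$.

*Quality of the incumbent.* Let $\hat\pi_j$ be the average kernel of the run of length $n_j$. These kernels are independent, and $\mathbb E\Delta(\hat\pi_j)\le\Lambda\epsilon_j$.

Let $2\le j\le m$. Except with probability $\alpha_{j-1}+\alpha_j\le\epsilon_j^2$, the duels that test $\hat\pi_{j-1}$ and $\hat\pi_j$ are both accurate. In that event
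$$
\Delta_j\le\min\big\{\Delta(\hat\pi_{j-1})+1.1\epsilon_{j-1},\ \Delta(\hat\pi_j)+1.1\epsilon_j\big\}.
$$
Bounding the square of the minimum by the product, and using independence, gives
$$
\mathbb E\Delta_j^2\le C\Lambda^2\epsilon_j^2 . \tag{8}
$$
This also holds for $j\le1$, because $\Delta_j\le1$.

Let $Z_j=(V^*-v^{(j)})_+$. By Lemma 5, $Z_j\le\Delta_j+1.1\epsilon_j$ if epoch $j$ is calibrated, and this fails with probability at most $\alpha_j$. Hence $\mathbb EZ_m\le C\Lambda\epsilon_m$. For $j<m$, Lemma 7 and (8) give
$$
\begin{aligned}
\mathbb E[Z_jT_j]&\le Cn_{j+1}\,\mathbb E\big[(\Delta_j+\epsilon_j)(K+\Lambda+\Delta_j/\epsilon_j)\big]+C\alpha_jKn_{j+1}^2\\
&\le C\Lambda(K+\Lambda)\,n_{j+1}\epsilon_j .
\end{aligned}\tag{9}
$$

*Regret in a fixed round $t$.* Give each epoch $j<m$ an allowance of $2^{j-m}t$ rounds. Let $\tau$ be the first round in which one of these epochs exceeds its allowance. If none does, let $\tau$ be the first round of epoch $m$. This is a stopping time for $(\mathcal G_t)$. The allowances sum to less than $t$, so $\tau\le t$.

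Let $J$ be the epoch containing $\tau$. By Lemma 6 and optional stopping, $\mathbb Ev_t\ge\mathbb Ev_\tau\ge\mathbb Ev^{(J)}$. Therefore
$$
\begin{aligned}
\mathrm{reg}_{\mathsf M}(t)\le\mathbb EZ_J&\le\mathbb EZ_m+\sum_{j<m}\mathbb E\big[Z_j\,\mathbb I\{T_j>2^{j-m}t\}\big]\\
&\le\mathbb EZ_m+\frac1t\sum_{j<m}2^{m-j}\,\mathbb E[Z_jT_j].
\end{aligned}
$$
By (4), $2^{m-j}n_{j+1}\epsilon_j\le128\cdot4^{j-m}n_m\epsilon_m$. Combining this with (9),
$$
\mathrm{reg}_{\mathsf M}(t)\le C\Lambda\epsilon_m\Big(1+\frac{(K+\Lambda)n_m}{t}\Big).
$$
For $t\ge(K+\Lambda)n$, this is at most $C\Lambda\rho(n)$. ∎

**Proof of Corollary 1.** We may assume $b\le1$. Apply Theorem 1 with $\Lambda=1$ and the largest integer $n\le t/(K+1)$ such that $\rho(n)\ge b$. By (1) and the maximality of $n$, we have $\rho(n)\le\sqrt2\,\rho(n+1)\le2\max\{b,\rho(t/K)\}$. ∎

**Proof of Corollary 2.** Take $\Lambda_n=\max\{1,\max_{k\le n}R_{\mathsf A}(k)/(k\rho(k))\}$. For each fixed $k_0$,
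$$
\Lambda_n\rho(n)\le\max\Big\{\rho(n),\ \frac{\rho(n)}{\rho(k_0)},\ \sup_{k>k_0}\frac{R_{\mathsf A}(k)}k\Big\}.
$$
So $\Lambda_n\rho(n)\to0$, and Theorem 1 gives the first claim.

On $\mathbb R^d$, enumerate the policies defined by finitely many rational boxes. They approximate every Borel policy in probability, so their values have supremum $V^*$. At horizon $k$, let $\mathsf A$ be Exp4 on the first $k$ of them and $u$. Its regret against the best of these is $O(\sqrt{Kk\ln(k+1)})$ (Auer et al., 2002). Hence $R_{\mathsf A}(k)=o(k)$ in every environment. ∎

**Proof of Corollary 3.** Take $\rho(n)$ to be a large multiple of $n^{\gamma_0-1}$, or $\sqrt{\ln(8Kn)/n}$ if $\gamma_0=1/2$. Theorem 1 applies with $\Lambda=O(n^{\gamma-\gamma_0})$ and $n\asymp t^{1/(1+\gamma-\gamma_0)}$. It gives $\mathrm{reg}_{\mathsf M}(t)=\tilde O(n^{\gamma-1})=\tilde O(t^{\Gamma-1})$. Now sum over $t$. ∎

## C Proof for lower bound

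**Lemma 8.** *Let $\mathsf M$ be monotone. In an environment where every arm has conditional mean $1/2$ in every context, $\Pr(a_t=i)\le\Pr(a_1=i)$ for all $i$ and $t$.*

*Proof.* Perturb the environment by independently replacing the reward of arm $i$ by $0$ with probability $\delta$. The expected reward in round $t$ becomes $\frac12-\frac\delta2\Pr_\delta(a_t=i)$. Monotonicity gives $\Pr_\delta(a_t=i)\le\Pr(a_1=i)$. The laws of the first $t$ rounds in the two environments differ by at most $t\delta$ in total variation. Let $\delta\to0$. ∎

**The environments.** Let $Q>K$ be a prime, chosen sufficiently large in terms of the other parameters. For a polynomial $P$ over $\mathbb F_Q$, the context is $(y,P(y),y')$, where $y\in\mathbb F_Q\setminus\{0\}$ and $y'\in\mathbb F_Q$ are independent and uniform. The context also displays $Q$, $n$, $\epsilon$ and which of (a)–(c) is being played, so that one algorithm $\mathsf A$ handles all cases.

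We call $P(0)$ the *message*. If $P$ is uniform among polynomials of degree at most $e$ with a given message, then the law of the first $e$ contexts does not depend on the message. On the other hand, $e+1$ distinct values of $y$ determine it. This is the secret-sharing scheme of Shamir (1979).

All arms pay $1/2$ except one special arm. Fix an injective map $\varphi:\mathbb F_Q\to[0,1]$ with average at most $1/2$, and let $\chi$ be the average of $(\varphi-1/2)_+$.

- In a *noise* environment, the special arm pays $\varphi$ of a fresh uniform element.
- In a *planted* environment, it pays $\varphi(G(y)+y')$, where $G$ is a polynomial of degree less than $d$.

In a planted environment, $d$ pulls of the special arm at distinct values of $y$ determine $G$, and hence the optimal policy. Always playing an ordinary arm has regret $\chi$ per round.

**Lemma 9.** *Fix a distribution over $P$ and the special arm, and let $Q>4T^2$. Suppose that, averaged over the corresponding noise environments, a monotone $\mathsf M$ pulls the special arm at most $d/4$ times in expectation in $T$ rounds. Then in some planted environment, $\mathrm{reg}_{\mathsf M}(t)\ge\chi/2$ for all $t\le T$.*

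*Proof.* Draw $G$ uniformly, so that its values at any $d$ distinct points are independent and uniform. Let $E$ be the event that $y_1,\dots,y_T$ are distinct and that the special arm is pulled fewer than $d$ times before round $T$. Restricted to $E$, the planted and noise mixtures give the same law to the history up to the choice of $a_T$. By Markov's inequality and a union bound in the noise mixture, $\Pr(E)\ge1/2$.

In the planted mixture, condition on $P$, the special arm and such a history in $E$. Then $G(y_T)$ is still uniform. So the chosen arm has mean at most $1/2$, while the optimal policy has mean $1/2+\chi$. Outside $E$ the regret is nonnegative. Hence some planted environment has $\mathrm{reg}_{\mathsf M}(T)\ge\chi/2$. Monotonicity extends this to all earlier rounds. ∎

**Proof of Theorem 2(a).** Take $e=1$ and $d=n$. Let the message be uniform on $\{1,\dots,K\}$, and let it name the special arm. Let $\varphi$ take $Q$ equally spaced values from $1/2-\epsilon$ to $1/2+\epsilon$, so that $\chi\ge\epsilon/4$.

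Algorithm $\mathsf A$ decodes the message, pulls the special arm until it knows $G$, and then plays optimally. For large $Q$ the first two phases take at most $4n$ rounds in expectation, and each round costs at most $\epsilon$. So $R_{\mathsf A}(k)\le4\epsilon\min(k,n)$ in every planted environment.

The first context is independent of the message, so $\mathsf M$ pulls the special arm in round $1$ with average probability $1/K$. By Lemma 8, in the noise environments this average is at most $1/K$ in every round. Apply Lemma 9 with $T=\lfloor Kn/4\rfloor$. ∎

**Proof of Theorem 2(b).** Take $e=n$ and $d=\epsilon n$. Arm $2$ is special, and the message is $0$ or $1$. Identify $\mathbb F_Q$ with $\{0,\dots,Q-1\}$ and set
$$
\varphi(j)=\tfrac34\,\mathbb I\{j<\epsilon Q\}+\frac{j}{4Q}.
$$
This map is injective. For large $Q$ its average is at most $1/4$, and $\epsilon/4\le\chi\le\epsilon$.

Algorithm $\mathsf A$ plays arm $1$ until it can decode the message. This takes more than $n$ rounds, and at most $2n$ in expectation. If the message is $0$, it stays with arm $1$. If the message is $1$, it pulls arm $2$ until it knows $G$, which takes at most $2d$ rounds in expectation, and then plays optimally. Thus $\mathsf A$ has zero regret in every noise environment with message $0$. In every planted environment with message $1$, it has $R_{\mathsf A}(k)\le4\epsilon\min(k,n)$.

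By hypothesis, $R_{\mathsf M}(n)\le\eta n$ in every noise environment with message $0$. Averaged over $P$, the first $n$ rounds of the noise environments have the same law under both messages. So the same bound holds on average under message $1$.

By monotonicity, $R_{\mathsf M}(T)/T$ is nonincreasing in each environment. Hence $R_{\mathsf M}(T)\le\eta T$ on average under message $1$, for every $T\ge n$. In a noise environment each pull of arm $2$ costs at least $1/4$, so the expected number of pulls is at most $4\eta T$. Apply Lemma 9 with $T=\lfloor d/(16\eta)\rfloor\ge n$. ∎

**Proof of Theorem 2(c).** Use the contexts and messages of part (a), but let the special arm pay a Bernoulli reward with mean $1/2+\epsilon$. Algorithm $\mathsf A$ decodes the message and then plays that arm. Its total regret is at most $3\epsilon$.

Let $T=\lfloor K/(32\epsilon^2)\rfloor$, and compare with the mixture in which the special arm has mean $1/2$. As in part (a), in that mixture $\mathsf M$ pulls the special arm with probability at most $1/K$ in each round. By the chain rule, the relative entropy of that mixture's joint law of $P$ and the history, with respect to the original one, is at most
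$$
\frac TK\cdot\frac12\ln\frac1{1-4\epsilon^2}\le\frac{4\epsilon^2T}K\le\frac18 .
$$
By Pinsker's inequality, in the original mixture $\mathsf M$ pulls the special arm in round $T$ with probability at most $1/K+1/4\le3/4$. So $\mathrm{reg}_{\mathsf M}(T)\ge\epsilon/4$ in some environment, and monotonicity covers the earlier rounds. ∎

**Proof of Corollary 4.** Apply Theorem 2(b) with $\epsilon=\lceil n^\gamma\rceil/n$ and $\eta=\tilde\Theta(n^{\gamma_0-1})$. For large $n$ we have $16\eta\le\epsilon\le1/8$. The resulting environment satisfies $R_{\mathsf A}(k)\le4\epsilon\min(k,n)\le8k^\gamma$. At $T=\lfloor\epsilon n/(16\eta)\rfloor=\tilde\Theta(n^{1+\gamma-\gamma_0})$, we get $R_{\mathsf M}(T)\ge\epsilon T/8=\tilde\Omega(T^\Gamma)$. ∎
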